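\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\kbar}{\bar\kappa}

\title[New upper bounds for $A(n,6,w)$]{Thirteen new upper bounds for
$A(n,6,w)$ and a conditional bound for $(19,6,8)$ codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We improve thirteen upper bounds for binary constant weight codes of
minimum distance $6$. Among them are $A(18,6,8)\le425$,
$A(19,6,9)\le788$, $A(21,6,9)\le2314$ and $A(21,6,10)\le2632$.
Five of the bounds replaced came from semidefinite programming.
We do not lower Chang's bound $A(19,6,8)\le673$ unconditionally.
We lower it to $668$ for codes in which a weighted count of the words
far from a codeword has mean at most $33$; this count never exceeds
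$35$. The proofs add counting inequalities to Delsarte's linear
program and can be checked by hand.
\end{abstract}

\maketitle

\section{Introduction and main results}

An $(n,d,w)$ code is a set of binary words of length $n$ and weight $w$
with pairwise Hamming distances at least $d$, and $A(n,d,w)$ denotes
the largest size of such a code. We identify words with their supports.

For $A(19,6,8)$, Delsarte's bound \cite{Delsarte} is $751$.
Semidefinite programming reduced this to $718$ (Schrijver
\cite{Schrijver}), to $693$ (Polak \cite{Polak}), and recently to $673$
(Chang \cite{Chang}). Our aim was to go below $673$, and we fall short
of it: we do so only under an extra hypothesis
(Theorem~\ref{thm:19}). The same method does give unconditional
improvements for thirteen other entries of Brouwer's table
\cite{Brouwer}, including the neighbouring entries $(18,6,8)$,
$(19,6,9)$ and $(20,6,9)$.

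\begin{theorem}\label{thm:main}
For each pair $(n,w)$ below, $A(n,6,w)$ is at most the number in the
column ``New''.
\begin{center}\upshape
\begin{tabular}{lrr@{\ }l@{\qquad\quad}lrr@{\ }l}
\toprule
$(n,w)$ & New & \multicolumn{2}{l}{Previous} &
$(n,w)$ & New & \multicolumn{2}{l}{Previous}\\
\midrule
$(18,8)$  & $425$  & $427$  & \cite{KKT}       & $(23,10)$ & $7512$   & $7521$   & \cite{AVZ}\\
$(19,9)$  & $788$  & $789$  & \cite{AVZ}       & $(26,11)$ & $41483$  & $42017$  & \cite{MEL}\\
$(20,9)$  & $1362$ & $1363$ & \cite{AVZ}       & $(26,12)$ & $49920$  & $50169$  & \cite{Schrijver}\\
$(21,9)$  & $2314$ & $2328$ & \cite{Polak}     & $(27,11)$ & $65756$  & $66078$  & \cite{KKT}\\
$(21,10)$ & $2632$ & $2685$ & \cite{Schrijver} & $(27,12)$ & $84535$  & $84573$  & \cite{KKT}\\
$(22,9)$  & $3733$ & $3736$ & \cite{Schrijver} & $(28,11)$ & $103232$ & $104230$ & \cite{KKT}\\
$(22,10)$ & $4376$ & $4415$ & \cite{Schrijver} & & & &\\
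\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The column ``Previous'' lists the best earlier bounds known to us.
They are not used in the proofs.

For a word $c$ of a $(19,6,8)$ code $C$, put
\[
\kappa(c)=\bigl|\{c'\in C:|c\cap c'|=1\}\bigr|
+5\,\bigl|\{c'\in C:c\cap c'=\varnothing\}\bigr|,
\]
and let $\kbar$ be the mean of $\kappa$ over $C$.

\begin{theorem}\label{thm:19}
Let $C$ be a $(19,6,8)$ code with $M\ge1$ words. Then
$\kappa(c)\le35$ for all $c\in C$, and
\begin{equation}\label{eq:kappa}
68\,\kbar\ge\frac{60M}{19}+1927-\frac{1200914}{M}.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] if $\kbar\le33$, then $M\le668$;
\item[(ii)] if $M=673$, then at least $118$ words have
$\kappa(c)\in\{34,35\}$;
\item[(iii)] in all cases, $M\le692$.
\end{enumerate}
\end{theorem}

Part (iii) is stronger than Polak's bound and needs no computer, but it
is weaker than Chang's. Part (ii) restricts any code attaining Chang's
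bound. We have not been able to exclude such codes.

We use three kinds of inequalities, each with a precedent. Bounds on
the number of words far from a codeword, as in Lemma~\ref{lem:local},
were added to Delsarte's program by Best et al.\ \cite{BBMOS} and by
Agrell, Vardy, and Zeger \cite{AVZ}. Lemma~\ref{lem:product} multiplies
the slacks of two such bounds on complementary sets. It is a relative
of the constraints of Mounits, Etzion, and Litsyn \cite{MEL} on the
distance distribution of the holes of a code. The convexity argument in
Lemma~\ref{lem:round} goes back to Johnson \cite{Johnson}. Other
integer counts were combined with Delsarte's program by Kang, Kim, and
Toan \cite{KKT} and, for unrestricted codes, by Chen, Zhu, and Long
\cite{CLZ} and by Tseng and Yu \cite{TY}.

\section{The Delsarte inequalities and three counting bounds}

We recall the standard facts on the Johnson scheme
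\cite[Chapters~3 and~4]{Delsarte}. Let $C$ be an $(n,6,w)$ code of size
$M\ge1$, with $w\ge3$ and $n>2w$. Distinct words of $C$ share at most
$w-3$ points. Put
\[
N=\binom nw,\qquad m=n-w,\qquad e=n-2w,
\]
and let $MA_i$ be the number of pairs $(c,c')\in C^2$ with
$|c\cap c'|=w-i$. Thus $A_0=1$ and $A_1=A_2=0$.

Let $M\beta_k$ be the squared norm of the projection of the
characteristic vector of $C$ onto the $k$th eigenspace of the scheme,
for $0\le k\le w$. Then
\begin{equation}\label{eq:delsarte}
\beta_k\ge0,\qquad \beta_0=\frac MN,\qquad
A_i=\sum_{k=0}^w\beta_kP_i(k),
\end{equation}
where
\[
P_i(k)=\sum_j(-1)^j\binom kj\binom{w-k}{i-j}\binom{m-k}{i-j}.
\]
For $0\le t\le w$ we also have
\begin{equation}\label{eq:W}
\frac1M\sum_{c,c'\in C}\binom{|c\cap c'|}{t}=\sum_{k=0}^w\beta_kW_t(k),
\qquad
W_t(k)=\binom{w-k}{w-t}\binom{n-t-k}{w-t}.
\end{equation}
Write $\langle F\rangle=\sum_k\beta_kF(k)$ and
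$\theta=P_1(k)=(w-k)(m-k)-k$. Since $\theta^2=wm+(n-2)P_1+4P_2$,
\begin{equation}\label{eq:moments}
\langle1\rangle=1,\qquad\langle\theta\rangle=0,\qquad
\langle\theta^2\rangle=wm.
\end{equation}

For a set $U$ of coordinates, let $a=a(U)$ count the codewords contained
in $U$, and let $b=b(U)$ count those with exactly one point outside $U$.
When $U$ runs over the complements of the codewords, the means of $a$
and $b$ are $A_w$ and $A_{w-1}$.

\begin{lemma}\label{lem:local}
Let $|U|=w+s$ and $u=\lfloor(w+1)/2\rfloor$.
\begin{enumerate}
\item[(a)] If $s=0$, then $b+a\le1$. If $s=1$, then $b+ua\le u$.
\item[(b)] If $s=2$, then $a\le1$. If $s=3$, then
$a\le\lfloor(w+3)/3\rfloor$.
\item[(c)] Let $w=8$. If $s=2$, then $b+5a\le13$. If $s=3$, then
$b+5a\le35$ and $b+6a\le36$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $U\setminus c$ has size $s$ for a word counted by $a$, and size
$s+1$ for a word counted by $b$. For two distinct words, the union of
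these sets has at least $|U|-(w-3)=s+3$ points. For $s=0$, at most one
word is therefore counted. For $s=1$, either at most one word is
counted, or the sets $U\setminus c$ are disjoint pairs. This proves
(a). In (b), two pairs cannot cover five points, and two triples
covering six points are disjoint.

Let $w=8$ and $|U|=10$, and sum $b+4a\le4$ over the ten $9$-subsets of
$U$. A word with seven points in $U$ contributes $3$, and a word inside
$U$ contributes $2\cdot4+8$. Hence $3b+16a\le40$, and so $b+5a\le13$.
For $|U|=11$, summing these two inequalities over the eleven
$10$-subsets gives $12b+72a\le440$ and $4b+23a\le143$. Rounding down
yields $b+6a\le36$ and $b+5a\le35$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $w=2u$, and suppose that $b(U)+\alpha a(U)\le v$ whenever
$|U|=m-1$. Put $Q=g_0P_w+g_1P_{w-1}+g_2P_{w-2}$, where
\begin{gather*}
g_0=u\bigl(\alpha e^2+w(2e+1)\bigr),\qquad g_2=(e+1)(e+2),\\
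g_1=(e+1)(u+w-1)+(\alpha+w-1)\binom{e+1}2.
\end{gather*}
Then
\[
\langle Q\rangle\ge
u\left(vm^2+\alpha\binom m{e-1}+w\binom me\right)
-\frac{uv}{M}\binom n{w+1}.
\]
\end{lemma}

\begin{proof}
Let $\overline Y$ denote the complement of $Y$. By
Lemma~\ref{lem:local}(a) and the hypothesis,
\[
\sum_{|Y|=w+1}\bigl(u-b(Y)-ua(Y)\bigr)
\bigl(v-b(\overline Y)-\alpha a(\overline Y)\bigr)\ge0.
\]
We expand the product. Each word contributes $um+w\binom m2=um^2$ to
the sum of $b(Y)+ua(Y)$, and $\alpha\binom m{e-1}+w\binom me$ to the
sum of $b(\overline Y)+\alpha a(\overline Y)$.

For the quadratic term, take a word $c$ counted at $Y$ and a word $c'$
counted at $\overline Y$, and let $j=|c\cap c'|$. The set $Y$ is
obtained from $c$ by adding one point (weight $u$), or by deleting one
point and adding two (weight $1$). It meets $c'$ in no point (weight
$\alpha$) or in one point (weight $1$). Hence $j\le2$. There are $e+j$
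points outside $c\cup c'$, so the total weight of the pair $(c,c')$ is
\begin{align*}
j=0:&\quad u(\alpha e+w)+w\bigl(\alpha\tbinom e2+ew\bigr)=g_0,\\
j=1:&\quad u(e+1)+\bigl(\alpha\tbinom{e+1}2+(e+1)(w-1)\bigr)
       +(w-1)\tbinom{e+1}2=g_1,\\
j=2:&\quad 2\tbinom{e+2}2=g_2.
\end{align*}
The middle term for $j=1$ comes from deleting the common point.
The quadratic term is thus
$M(g_0A_w+g_1A_{w-1}+g_2A_{w-2})=M\langle Q\rangle$. Divide by $M$.
\end{proof}

Lemma~\ref{lem:local} supplies the hypothesis in the five cases we need:
\begin{center}
\begin{tabular}{llll}
\toprule
$(n,w)$ & $(\alpha,v)$ & $(g_0,g_1,g_2)$ & Lower bound on $\langle Q\rangle$\\
\midrule
$(18,8)$  & $(4,4)$  & $(224,66,12)$  & $3200-777920/M$\\
$(19,8)$  & $(5,13)$ & $(404,116,20)$ & $12672-4803656/M$\\
$(21,10)$ & $(1,1)$  & $(155,38,6)$   & $1160-1763580/M$\\
$(22,10)$ & $(5,5)$  & $(350,84,12)$  & $7200-17635800/M$\\
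$(26,12)$ & $(6,6)$  & $(504,102,12)$ & $14112-374421600/M$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:round}
Let $1\le t\le w$, $W=W_t$ and $\lambda=M\binom wt/\binom nt$. With
$\{\lambda\}$ denoting the fractional part of $\lambda$,
\begin{equation}\label{eq:round}
\sum_{k\ge1}\beta_kW(k)\ge\Phi:=\frac1M\binom nt\{\lambda\}\bigl(1-\{\lambda\}\bigr).
\end{equation}
For $(n,w,t)=(19,9,5)$, inequality \eqref{eq:round} also holds with
$\lambda=21M/646$ and
\[
W=252W_0-140W_1+70W_2-30W_3+11W_4.
\]
\end{lemma}

\begin{proof}
For a $t$-set $S$, let $f(S)$ count the codewords containing $S$. The
mean of $f$ is $\lambda$, and $\sum_Sf(S)^2=M\langle W\rangle$ by
\eqref{eq:W}. The term with $k=0$ is $M\beta_0W(0)=\binom nt\lambda^2$.
So the left side of \eqref{eq:round} equals
$M^{-1}\sum_S(f(S)-\lambda)^2$. As $f$ is integer valued,
$(f-\lfloor\lambda\rfloor)(f-\lfloor\lambda\rfloor-1)\ge0$. Averaging
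shows that the variance of $f$ is at least
$\{\lambda\}(1-\{\lambda\})$.

For the last assertion, let $f(S)$ count the codewords that contain $S$
or are disjoint from $S$. Its mean is $(126+252)M/11628=21M/646$. A
pair of words with $j$ common points contributes
\[
\binom j5+2\binom{9-j}5+\binom{j+1}5
=252-140j+70\binom j2-30\binom j3+11\binom j4
\]
to $\sum_Sf(S)^2$, and the same argument applies.
\end{proof}

\section{The certificate for \texorpdfstring{$(19,6,8)$}{(19,6,8)}}

For $(n,w)=(19,8)$ we have $N=75582$ and $Q=404P_8+116P_7+20P_6$. Set
\[
F=70\theta^2+190\theta-2060+272(P_7+5P_8)+24(P_7+6P_8)-Q.
\]
The values are as follows.
\begin{center}\small
\begin{tabular}{l*{9}{r}}
\toprule
$k$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $7$ & $8$\\
\midrule
$\theta$ & $88$ & $69$ & $52$ & $37$ & $24$ & $13$ & $4$ & $-3$ & $-8$\\
$P_6$ & $12936$ & $-3822$ & $462$ & $322$ & $-224$ & $7$ & $91$ & $-77$ & $28$\\
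$P_7$ & $2640$ & $-1350$ & $588$ & $-182$ & $0$ & $55$ & $-50$ & $27$ & $-8$\\
$P_8$ & $165$ & $-120$ & $84$ & $-56$ & $35$ & $-20$ & $10$ & $-4$ & $1$\\
$Q$ & $631620$ & $-281520$ & $111384$ & $-37296$ & $9660$ & $-1560$ & $60$ & $-24$ & $36$\\
\midrule
$F$ & $954720$ & $45760$ & $386100$ & $0$ & $85800$ & $0$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:19}]
Lemma~\ref{lem:local}(c), applied to the complements of the codewords,
gives $\kappa(c)\le35$ and $A_7+6A_8\le36$. Also $\kbar=A_7+5A_8$.
Since $F\ge0$, it follows from \eqref{eq:delsarte},
\eqref{eq:moments} and Lemma~\ref{lem:product} that
\[
\frac{240M}{19}=F(0)\beta_0\le\langle F\rangle
\le4100+272\,\kbar+24\cdot36-12672+\frac{4803656}{M}.
\]
Dividing by $4$ gives \eqref{eq:kappa}.

The right side of \eqref{eq:kappa} increases with $M$. At $M=669$ it
exceeds $2244.5>68\cdot33$, which proves (i). At $M=693$ it exceeds
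$2382>68\cdot35$, which proves (iii). At $M=673$ it exceeds
$2267.8=68\cdot33.35$. In that case the integer
$\sum_c(\kappa(c)-33)$ is at least $236$. Each summand is at most $2$,
so at least $118$ summands are positive. This proves (ii).
\end{proof}

\section{Exact certificates for the new bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A subset of a code is a code. It therefore suffices to exclude, for
each $(n,w)$, a code whose size $M$ exceeds the claimed bound by one.

\medskip\noindent\emph{Four bounds from Lemma~\ref{lem:product}.}
We use the following functions $F$. Under each we list
$F(0);F(1),\dots,F(w)$.
{\small
\begin{align*}
(18,8):\quad&69\theta^2+156\theta-1980+336(P_7+5P_8)+140P_8-10Q,\\
&{-583440};\ 713856,\,0,\,105336,\,32760,\,0,\,0,\,0,\,0.\\[4pt]
(21,10):\quad&59\theta^2+51\theta-1610-84P_9-12Q,\\
&{-134160};\ 984048,\,0,\,318648,\,15048,\,63720,\,3528,\,0,\,0,\,0,\,4080.\\[4pt]
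(22,10):\quad&22\theta^2-12\theta-612+102P_{10}-Q,\\
&{-153720};\ 468000,\,0,\,138996,\,17204,\,26136,\,5400,\,0,\,0,\,0,\,1760.\\[4pt]
(26,12):\quad&63\theta^2+252\theta-1380+276P_{12}-2Q,\\
&{-724200};\ 2856000,\,4800,\,1095120,\,134160,\,336336,\,78672,\,65736,\\
&\hphantom{{-724200};\ }19080,\,0,\,0,\,0,\,4800.
\end{align*}}%
To check these values, note that substitution gives
$Q(k)=(-1)^k(11-k)\theta(\theta+1)/2$ for $(21,10)$, and
$Q(k)=(-1)^k(\theta+m)\theta^2/4$ in the other three cases.

In each case $F(k)\ge0$ for $k\ge1$, so
$F(0)M/N\le\langle F\rangle$. Lemma~\ref{lem:local} gives $A_w\le1$
when $n=2w+2$, and $A_7+5A_8\le13$ for $(18,8)$. For $(21,10)$ we use
$A_9\ge0$. Together with \eqref{eq:moments} and
Lemma~\ref{lem:product}, these yield $\langle F\rangle\le B$, with $B$
as below. Decimals are rounded to three places.
\begin{center}
\begin{tabular}{llrrr}
\toprule
$(n,w)$ & $B$ & $M$ & $F(0)M/N$ & Value of $B$\\
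\midrule
$(18,8)$  & $7779200/M-23952$   & $426$   & $-5680.000$ & $-5690.967$\\
$(21,10)$ & $21162960/M-9040$   & $2633$  & $-1001.495$ & $-1002.415$\\
$(22,10)$ & $17635800/M-5070$   & $4377$  & $-1040.496$ & $-1040.802$\\
$(26,12)$ & $748843200/M-18744$ & $49921$ & $-3743.416$ & $-3743.435$\\
\bottomrule
\end{tabular}
\end{center}
In every row $F(0)M/N>B$, a contradiction.

\medskip\noindent\emph{Nine bounds from Lemma~\ref{lem:round}.}
Suppose that $\langle F\rangle\le B$, and that $F(k)\ge\gamma W(k)$ for
$1\le k\le w$, where $\gamma>0$. Then \eqref{eq:delsarte} and
\eqref{eq:round} give
\begin{equation}\label{eq:test}
F(0)\frac MN+\gamma\Phi\le B.
\end{equation}
We take the following data, using the last assertion of
Lemma~\ref{lem:round} for $(19,9)$ and $W=W_t$ otherwise.
\begin{center}
\begin{tabular}{llrrrr}
\toprule
$(n,w)$ & $F$ & $F(0)$ & $B$ & $t$ & $\gamma$\\
\midrule
$(19,9)$  & $(\theta^2-5\theta-30)/4+P_8+3P_9$ & $2340$   & $20$   & $5$ & $2/273$\\
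$(20,9)$  & $(\theta^2-2\theta-23)/4-P_9$      & $2340$   & $19$   & $5$ & $12/539$\\
$(21,9)$  & $32\theta^2-118\theta-684-75P_9$   & $343320$ & $2772$ & $6$ & $239/20$\\
$(23,10)$ & $\theta^2-3\theta-28+3P_{10}$      & $17340$  & $114$  & $6$ & $29/637$\\
$(27,12)$ & $\theta^2+\theta-30+3P_{12}$       & $33915$  & $165$  & $8$ & $1/45$\\
\midrule
$(22,9)$  & $(\theta+3)(\theta-5)$ & $13440$ & $102$ & $6$ & $9/26$\\
$(26,11)$ & $(\theta+5)(\theta-3)$ & $27540$ & $150$ & $8$ & $6/25$\\
$(27,11)$ & $(\theta+4)(\theta-5)$ & $30780$ & $156$ & $8$ & $9/40$\\
$(28,11)$ & $(\theta+3)(\theta-7)$ & $34200$ & $166$ & $8$ & $18/85$\\
\bottomrule
\end{tabular}
\end{center}
The bounds $\langle F\rangle\le B$ follow from \eqref{eq:moments} and,
in the first five rows respectively, from
\[
A_8+3A_9\le5,\qquad A_9\ge0,\qquad A_9\ge0,\qquad
A_{10}\le4,\qquad A_{12}\le5.
\]
The three upper bounds here come from Lemma~\ref{lem:local}(a) and (b).

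We next verify $F\ge\gamma W$. In the last four rows $t=w-3$ and, with
$\ell=w-k$,
\[
F(k)=(\ell-1)(\ell-2)(\ell+e+2)(\ell+e+3)\ge0,\qquad
36W_t(k)=\ell(\ell+e+1)F(k).
\]
For $k\ge1$ we have $\ell(\ell+e+1)\le(w-1)m=36/\gamma$, as required.
For the first five rows we list the values at $k=1,2,\dots$; the
unlisted values of $W$ are zero.
\begin{center}\small
\begin{tabular}{lll}
\toprule
$(19,9)$  & $F$ & $858,\ 858,\ 198,\ 198,\ 0,\ 0,\ 0,\ 0,\ 30$\\
          & $W$ & $32032,\ 117117,\ 792,\ 5082$\\[2pt]
$(20,9)$  & $F$ & $1560,\ 858,\ 506,\ 198,\ 90,\ 0,\ 0,\ 0,\ 20$\\
          & $W$ & $70070,\ 25025,\ 7425,\ 1650,\ 210$\\[2pt]
$(21,9)$  & $F$ & $243633,\ 130260,\ 82830,\ 32340,\ 16155,\ 1008,\ 0,\ 0,\ 3045$\\
          & $W$ & $20384,\ 10010,\ 4400,\ 1650,\ 480,\ 84$\\[2pt]
$(23,10)$ & $F$ & $10440,\ 7605,\ 3900,\ 2574,\ 924,\ 495,\ 0,\ 0,\ 0,\ 105$\\
          & $W$ & $229320,\ 95550,\ 35035,\ 10725,\ 2475,\ 330$\\[2pt]
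$(27,12)$ & $F$ & $22440,\ 17340$, followed by the values for $(23,10)$\\
          & $W$ & $1009800,\ 499800$, followed by the values for $(23,10)$\\
\bottomrule
\end{tabular}
\end{center}
Finally we evaluate the two terms on the left of \eqref{eq:test},
rounding both down.
\begin{center}
\begin{tabular}{lrrrrr}
\toprule
$(n,w)$ & $M$ & $\lambda$ & $F(0)M/N$ & $\gamma\Phi$ & $B$\\
\midrule
$(19,9)$  & $789$    & $16569/646$    & $19.98592$   & $0.02460$  & $20$\\
$(20,9)$  & $1363$   & $28623/2584$   & $18.98916$   & $0.01800$  & $19$\\
$(21,9)$  & $2315$   & $2315/646$     & $2703.99687$ & $68.07024$ & $2772$\\
$(23,10)$ & $7513$   & $75130/4807$   & $113.87054$  & $0.14269$  & $114$\\
$(27,12)$ & $84536$  & $84536/4485$   & $164.92530$  & $0.07497$  & $165$\\
\midrule
$(22,9)$  & $3734$   & $14936/3553$   & $100.89051$  & $1.12225$  & $102$\\
$(26,11)$ & $41484$  & $124452/28405$ & $147.87026$  & $2.13232$  & $150$\\
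$(27,11)$ & $65757$  & $65757/13455$  & $155.23981$  & $0.76033$  & $156$\\
$(28,11)$ & $103233$ & $103233/18837$ & $164.40993$  & $1.59146$  & $166$\\
\bottomrule
\end{tabular}
\end{center}
In every row the sum of the two terms exceeds $B$, contradicting
\eqref{eq:test}.
\end{proof}

\section{Consistency checks}

A code with one word has $N\beta_k=\binom nk-\binom n{k-1}$ and $A_i=0$
for $i\ge1$. So if the part of $F$ written in terms of $\theta$ is
$c_2\theta^2+c_1\theta+c_0$, then
\[
\sum_k\left(\binom nk-\binom n{k-1}\right)F(k)=N(c_0+c_2wm).
\]
The listed values satisfy this identity for all five certificates
involving $Q$. For $(19,8)$, both sides equal $309886200$.

If the term $\gamma\Phi$ is dropped from \eqref{eq:test}, the rows
$(19,9)$, $(20,9)$, $(23,10)$, $(27,11)$, $(27,12)$ and $(28,11)$ give
$789$, $1363$, $7521$, $66079$, $84574$ and $104231$. These are the
bounds tabulated in \cite{AVZ}.

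\subsection*{Data availability}
All certificates are printed in full above.

\subsection*{Use of AI tools}
This note was written by an AI model (Claude). The arithmetic was
carried out without running any software.

\end{document}
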